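# An elementary proof of the adaptive risk bound for the cumulative distribution function given a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chagny and Roche (2014) proved a nonasymptotic oracle-type inequality for a kernel estimator of the conditional cumulative distribution function, with a functional covariate and a bandwidth selected by a Goldenshluger-Lepski rule. Their argument relies on the inequalities of Bernstein and Talagrand. We give a short, self-contained proof for the same estimator and the same rule, in which the only deviation tool is Markov's inequality. The random denominator is never estimated and no empirical process appears. The proof gives explicit constants and removes two assumptions, including the unverifiable lower bound on the small ball probabilities of the candidate bandwidths.

**MSC 2020 subject classifications:** Primary 62G05; secondary 62R10.

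**Keywords and phrases:** Bandwidth selection, conditional distribution, functional data, oracle inequality, small ball probability.

## 1. Introduction

When a real response $Y$ is observed together with a curve $X$, the conditional distribution of $Y$ describes their link more completely than the regression function does. Kernel methods are a standard way to estimate it (see Ferraty and Vieu [9]), and their accuracy depends on a bandwidth which has to be chosen from the data.

Let $X$ take its values in a separable Hilbert space $(\mathbb H,\|\cdot\|)$, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The target is a regular version of the conditional cumulative distribution function (c.d.f.)

$$F^x(y)=\mathbb P(Y\le y\mid X=x),\qquad (x,y)\in\mathbb H\times\mathbb R .$$

The kernel $K$ satisfies $c_K\mathbf 1_{[0,1]}\le K\le C_K\mathbf 1_{[0,1]}$ for two positive constants, and we set $\rho=C_K/c_K\ge1$. For $h>0$, the estimator of Ferraty, Laksaci and Vieu [8] is

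$$\widehat F_h^x(y)=\frac{\sum_{i=1}^nK(\|X_i-x\|/h)\,\mathbf 1_{\{Y_i\le y\}}}{\sum_{i=1}^nK(\|X_i-x\|/h)}. \tag{1}$$

We put $\widehat F^x_h=0$ if the denominator vanishes. Any other measurable convention with values in $[0,1]$ would do.

Chagny and Roche [4] selected $h$ by a variant of the method of Goldenshluger and Lepski [10]. Their main result, [4, Theorem 2], shows that this choice balances bias and variance up to a logarithmic factor. Its proof treats the numerator and the denominator of (1) separately and splits the selection criterion into five terms. Bernstein's inequality controls the denominator and the estimated penalty. The norm of the centred numerator is written as the supremum of an empirical process and controlled by Talagrand's inequality. Six lemmas and a risk bound for fixed bandwidths are needed along the way.

The procedure was carried over to regression by Chagny and Roche [5], and to Banach-valued parameters, with asymptotic rates, by Chowdhury and Chaudhuri [6]. For real covariates, Comte and Marie [7] and Bertin, Fermín and Padrino [1] select one bandwidth for the numerator and another for the denominator. A second line of work studies local averages directly. Kpotufe [13] conditions on the design and combines McDiarmid's inequality with Vapnik-Chervonenkis bounds for the empirical mass of balls. Kpotufe and Garg [14] obtain a locally adaptive kernel regression estimator in metric spaces, and Bettinger, Portier and Saumard [2] give pointwise error bounds for local regression estimators. These works concern other targets or other rules, and we know of no simplified proof of the theorem of [4].

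Our goal is to provide one. It rests on two observations.

- A weighted average $\sum k_i\varepsilon_i/\sum k_i$ can exceed $t$ only if $\sum k_i(\varepsilon_i-t)\ge0$. The latter is a sum of bounded i.i.d. real variables with negative mean. One use of Markov's inequality thus handles the whole ratio, including the case of an empty ball, and the observations near $x$ need not be counted.
- The stochastic error is bounded by 1. Its squared $\mathbb L^2$ norm therefore exceeds the penalty by at most the Lebesgue measure of the set of those $y$ where it is too large. Fubini's theorem bounds the mean of this measure one $y$ at a time, so no concentration inequality for a norm or a supremum is required.

The first device is classical for monotone estimating equations (Huber [12], Catoni [3]). We also borrow the centring at the conditional mean given the design (see e.g. [6, 11, 13]), the usual comparison of two bandwidths through the criterion [4, 10], and a bound for an inverse binomial moment (Györfi et al. [11, Lemma 4.1]). Our contribution is to show that these elementary facts, all proved below, suffice for the full theorem.

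Section 2 gives the assumptions and a bound for a fixed bandwidth, which comes as a by-product. Section 3 recalls the selection rule and states the main result. Section 4 contains the proofs.

## 2. Risk of an estimator with fixed bandwidth

### 2.1. Considered risks

Let $D\subset\mathbb R$ be a compact set with Lebesgue measure $|D|>0$, and write $\|f\|_D^2=\int_Df^2(y)\,dy$. As in [4], the *pointwise risk* and the *integrated risk* of an estimator $\widehat F$ are

$$\mathbb E\big[\|\widehat F^{x_0}-F^{x_0}\|_D^2\big]\qquad\text{and}\qquad\mathbb E\big[\|\widehat F^{X'}-F^{X'}\|_D^2\mathbf 1_B(X')\big].$$

Here $x_0\in\mathbb H$ is fixed, $B\subset\mathbb H$ is a Borel set, and $X'$ has the law $\mathbb P_X$ of $X$ and is independent of the sample.

### 2.2. Assumptions

The small ball probabilities are $\varphi^x(h)=\mathbb P(\|X-x\|\le h)$ and $\varphi(h)=\varphi^0(h)$. Fix $\beta>0$ and $C_D>0$.

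$H_F$: The function $F$ belongs to the class $\mathcal F_\beta$ of conditional c.d.f.s such that $\|F^x-F^{x'}\|_D\le C_D\|x-x'\|^\beta$ for all $x,x'\in\mathbb H$.

$H_\varphi^-$: There is $c_\varphi\in(0,1]$ such that, for each $h>0$, $\varphi^x(h)\ge c_\varphi\varphi(h)$ for $\mathbb P_X$-almost every $x\in B$.

The second condition is one half of Assumption $H_\varphi$ of [4]. The other half, $\varphi^x(h)\le C_\varphi\varphi(h)$, will not be used.

### 2.3. Upper bound

The next statement is [4, Theorem 1] with explicit constants. It explains the form of the penalty, but the proof of the main result does not depend on it.

**Theorem 1.** *Under $H_F$, for all $h>0$ and $x_0\in\mathbb H$,*

$$\mathbb E\big[\|\widehat F_h^{x_0}-F^{x_0}\|_D^2\big]\le2C_D^2h^{2\beta}+\frac{32\rho|D|}{n\varphi^{x_0}(h)}.$$

*If $H_\varphi^-$ also holds, the integrated risk of $\widehat F_h$ satisfies the same bound with $c_\varphi\varphi(h)$ in place of $\varphi^{x_0}(h)$.*

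Throughout, a positive number divided by zero is $+\infty$.

## 3. Adaptive estimation

### 3.1. Bandwidth selection

We use the rule of [4] unchanged. Let $\mathcal H_n\subset(0,\infty)$ be a finite, nonempty, deterministic set. For $h\in\mathcal H_n$, define

$$\widehat\varphi(h)=\frac1n\sum_{i=1}^n\mathbf 1_{\{\|X_i\|\le h\}},\qquad\widehat V(h)=\kappa\frac{\ln n}{n\widehat\varphi(h)}, \tag{2}$$

$$\widehat A(h)=\max_{h'\in\mathcal H_n}\Big(\|\widehat F^{X'}_{h'}-\widehat F^{X'}_{h\vee h'}\|_D^2-\widehat V(h')\Big)_+ . \tag{3}$$

The selected bandwidth $\widehat h$ is any measurable minimizer of $\widehat A+\widehat V$ over $\mathcal H_n$.

### 3.2. Theoretical results

**Theorem 2.** *Assume $H_\varphi^-$, $n\ge2$, $\operatorname{Card}(\mathcal H_n)\le n$ and*

$$\kappa\ge\kappa_0:=384\,\rho|D|/c_\varphi .$$

*Then*

$$\sup_{F\in\mathcal F_\beta}\mathbb E\Big[\|\widehat F_{\widehat h}^{X'}-F^{X'}\|_D^2\mathbf 1_B(X')\Big]\le\min_{h\in\mathcal H_n}\Big\{75\,C_D^2h^{2\beta}+13\,\kappa\frac{\ln n}{n\varphi(h)}\Big\}+\frac{117|D|}{n}. \tag{4}$$

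This contains [4, Theorem 2], with $c=\max(75C_D^2,13\kappa)$ and $C=117|D|$ in the notation used there.

**Remark 1.**

- Every penalty constant allowed in [4] is covered. We may suppose $\mathbb P(X\in B)>0$, and letting $h\to\infty$ in $H_\varphi$ then gives $c_\varphi\le1\le C_\varphi$. The conditions of [4, Section 7.3.2] imply $\kappa>9216\,\rho^2|D|C_\varphi/c_\varphi^2$, which is at least $24\kappa_0$.
- Assumption $H_{b2}$ of [4] requires $\varphi(h)\ge C_0\ln(n)/n$ for all $h\in\mathcal H_n$. As Chagny and Roche point out, it cannot be checked because $\varphi$ is unknown. Theorem 2 does not need it.

## Concluding remarks

- The pointwise rule suggested in [4, Section 3.2] replaces $\|X_i\|$ by $\|X_i-x_0\|$ in (2), and $X'$ by $x_0$ in (3). The proof below is carried out at a fixed point, so it applies to this rule with $\varphi^{x_0}$ in place of $\varphi$ and $c_\varphi=1$. The pointwise risk then satisfies the bound (4) for every law of $X$, as soon as $\kappa\ge384\rho|D|$.
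- The minimax lower bounds of [4] and its study of projection semi-norms are separate results, which we do not revisit.

## 4. Proofs

### 4.1. Preliminary notation and results

For $|u|\le1$ we have $e^u\le1+u+u^2$. Hence, if $U_1,\dots,U_n$ are i.i.d. with $|U_i|\le1$, Markov's inequality gives

$$\mathbb P\Big(\sum_{i=1}^nU_i\ge s\Big)\le e^{-s}\big(\mathbb E[e^{U_1}]\big)^n\le\exp\big(n\,\mathbb E[U_1+U_1^2]-s\big). \tag{5}$$

Fix $F\in\mathcal F_\beta$ and $x\in\mathbb H$, and write $\widehat F_h$ for $\widehat F_h^x$. For a given $h$, set

$$k_i=K(\|X_i-x\|/h)/C_K\in[0,1],\qquad\varepsilon_i(y)=\mathbf 1_{\{Y_i\le y\}}-F^{X_i}(y)\in[-1,1].$$

Then $\mathbb E[k_i]\ge\varphi^x(h)/\rho$ and $\mathbb E[\varepsilon_i(y)\mid X_i]=0$. Define

$$\overline F_h=\frac{\sum_ik_iF^{X_i}}{\sum_ik_i},\qquad\xi_h=\widehat F_h-\overline F_h,$$

with $\overline F_h=F^x$ when all the $k_i$ vanish. In both cases $\overline F_h$ is a convex combination of functions $F^z$ with $\|z-x\|\le h$. We therefore always have

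$$\|\overline F_h-F^x\|_D\le b_h:=C_Dh^\beta\qquad\text{and}\qquad|\xi_h|\le1. \tag{6}$$

**Lemma 1.** *For all $h,t>0$ and $y\in\mathbb R$,*

$$\mathbb P\big(|\xi_h(y)|>t\big)\le2\exp\Big(-\frac{n\varphi^x(h)\,t^2}{8\rho}\Big).$$

*Proof.* By (6) we may assume $t<1$. The identity $\xi_h(y)\sum_ik_i=\sum_ik_i\varepsilon_i(y)$ holds even when all the $k_i$ vanish. So $\xi_h(y)>t$ implies $\sum_iU_i\ge0$, where

$$U_i=\frac t4\,k_i\big(\varepsilon_i(y)-t\big)\in[-1,1].$$

Since $\varepsilon_1(y)$ is centred given $X_1$,

$$\mathbb E[U_1]=-\frac{t^2}4\mathbb E[k_1],\qquad\mathbb E[U_1^2]=\frac{t^2}{16}\mathbb E\big[k_1^2(\varepsilon_1^2(y)+t^2)\big]\le\frac{t^2}8\mathbb E[k_1].$$

Inequality (5) with $s=0$ gives $\mathbb P(\xi_h(y)>t)\le\exp(-nt^2\mathbb E[k_1]/8)$. For the other tail, change the sign of $\varepsilon_i(y)$. □

### 4.2. Proof of Theorem 1

Take $x=x_0$. By Lemma 1,

$$\mathbb E[\xi_h^2(y)]=\int_0^\infty\mathbb P\big(\xi_h^2(y)>u\big)\,du\le\frac{16\rho}{n\varphi^x(h)}.$$

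Integrate over $y\in D$ and use $\|\widehat F_h-F^x\|_D^2\le2b_h^2+2\|\xi_h\|_D^2$. The second claim follows by integrating over $x\in B$ with respect to $\mathbb P_X$. □

### 4.3. Proof of Theorem 2

#### 4.3.1. Main part of the proof

Since $X'$ is independent of the sample, it is enough to bound $\mathbb E[\|\widehat F_{\widehat h}-F^x\|_D^2]$ by the right-hand side of (4) for $\mathbb P_X$-almost every $x\in B$, with $x$ in place of $X'$ in (3). We thus fix $x$ such that $\varphi^x(h)\ge c_\varphi\varphi(h)$ for all $h\in\mathcal H_n$.

The count $M_h=n\widehat\varphi(h)$ is binomial with parameters $n$ and $\varphi(h)$, and $\widehat V(h)=\kappa\ln(n)/M_h$ is nonincreasing in $h$. The following lemma is proved in Section 4.3.2.

**Lemma 2.** *For all $h\in\mathcal H_n$ and $y\in D$, the event $E_{h,y}=\{\xi_h^2(y)>\widehat V(h)/(6|D|)\}$ has probability at most $3/n^2$.*

We collect all the exceptional events in one remainder,

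$$R=\sum_{h\in\mathcal H_n}\int_D\mathbf 1_{E_{h,y}}\,dy .$$

As $|\xi_h|\le1$, we have $\xi_h^2(y)\le\widehat V(h)/(6|D|)+\mathbf 1_{E_{h,y}}$. Integrating over $D$, and then using Fubini's theorem and Lemma 2, we get

$$\|\xi_h\|_D^2\le\frac{\widehat V(h)}6+R\quad\text{for all }h\in\mathcal H_n,\qquad\mathbb E[R]\le\frac{3|D|}n. \tag{7}$$

Now fix $h\in\mathcal H_n$ with $\varphi(h)>0$. The other bandwidths contribute $+\infty$ to the minimum in (4).

• **Step 1. A bound for the loss.** Only the bandwidths $h'<h$ with $\widehat V(h')<\infty$ can contribute to $\widehat A(h)$. For these, $b_{h'}\le b_h$ and $\widehat V(h)\le\widehat V(h')$, so (6) and (7) give

$$\|\widehat F_{h'}-\widehat F_h\|_D^2\le3\big((2b_h)^2+\|\xi_{h'}\|_D^2+\|\xi_h\|_D^2\big)\le12b_h^2+\widehat V(h')+6R .$$

Thus $\widehat A(h)\le12b_h^2+6R$. Next, by the definitions of $\widehat A$ and $\widehat h$,

$$\|\widehat F_{\widehat h}-\widehat F_h\|_D^2\le\widehat A(h\vee\widehat h)+\widehat V(h\wedge\widehat h)\le(\widehat A+\widehat V)(h)+(\widehat A+\widehat V)(\widehat h)\le2(\widehat A+\widehat V)(h).$$

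Combining these two bounds with (6) and (7),

$$\|\widehat F_{\widehat h}-F^x\|_D^2\le3\big(\|\widehat F_{\widehat h}-\widehat F_h\|_D^2+\|\xi_h\|_D^2+b_h^2\big)\le75b_h^2+\frac{13}2\widehat V(h)+39R. \tag{8}$$

• **Step 2. Expectation.** We have

$$\|\widehat F_{\widehat h}-F^x\|_D^2\le75b_h^2+\frac{13\kappa\ln n}{1+M_h}+39R. \tag{9}$$

If $M_h\ge1$, this follows from (8) and $1/M_h\le2/(1+M_h)$. If $M_h=0$, it holds because the loss is at most $|D|\le13\kappa\ln n$. Finally,

$$\mathbb E\Big[\frac1{1+M_h}\Big]=\int_0^1\mathbb E[z^{M_h}]\,dz=\int_0^1\big(1-\varphi(h)+\varphi(h)z\big)^n\,dz\le\frac1{n\varphi(h)}.$$

Take expectations in (9), use (7), and minimize over $h$. The resulting bound depends neither on $x$ nor on $F\in\mathcal F_\beta$, which proves (4). □

#### 4.3.2. Proof of Lemma 2

Set

$$m=4\max\{n\varphi(h),\ln n\},\qquad t=\Big(\frac{\kappa\ln n}{6|D|m}\Big)^{1/2}.$$

If $M_h<m$, then $\widehat V(h)/(6|D|)\ge t^2$. Hence

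$$\mathbb P(E_{h,y})\le\mathbb P(M_h\ge m)+\mathbb P\big(|\xi_h(y)|>t\big).$$

By (5) with $U_i=\mathbf 1_{\{\|X_i\|\le h\}}$, the first term is at most $e^{2n\varphi(h)-m}\le e^{-m/2}\le n^{-2}$.

For the second term, note that $\kappa\ge\kappa_0$ means $c_\varphi mt^2\ge64\rho\ln n$. If $m=4\ln n$, then $t>1$ and the term vanishes by (6). Otherwise $m=4n\varphi(h)$, so that

$$\frac{n\varphi^x(h)\,t^2}{8\rho}\ge\frac{c_\varphi mt^2}{32\rho}\ge2\ln n,$$

and Lemma 1 bounds the term by $2n^{-2}$. □

## References

[1] Bertin, K., Fermín, L. and Padrino, M. (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.

[2] Bettinger, J., Portier, F. and Saumard, A. (2025). On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.

[3] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

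[4] Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.* **8** 2352–2404.

[5] Chagny, G. and Roche, A. (2016). Adaptive estimation in the functional nonparametric regression model. *J. Multivariate Anal.* **146** 105–118.

[6] Chowdhury, J. and Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite-dimensional spaces. *Ann. Inst. Statist. Math.* **72** 471–509. arXiv:1610.09957.

[7] Comte, F. and Marie, N. (2021). On a Nadaraya-Watson estimator with two bandwidths. *Electron. J. Stat.* **15** 2566–2607. arXiv:2001.09445.

[8] Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. *Stat. Inference Stoch. Process.* **9** 47–76.

[9] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer, New York.

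[10] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[11] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

[12] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[13] Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. In *Advances in Neural Information Processing Systems* **24**. arXiv:1110.4300.

[14] Kpotufe, S. and Garg, V. K. (2013). Adaptivity to local smoothness and dimension in kernel regression. In *Advances in Neural Information Processing Systems* **26** 3075–3083.
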